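\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\kmv}{\textsf{KMV}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Compression Limits for Archives of Distinct-Count Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reporting systems store one distinct-count sketch per time period and merge sketches to answer queries. For relative error $\eps$, each sketch needs $\Omega(\eps^{-2})$ bits. We show that the collection as a whole needs far fewer. For sets of size at most $n$, $\Theta(\eps^{-1/2}+\log\log n)$ bits per period are necessary and sufficient to recover the distinct count of every time window, however many periods there are. The compression can be applied to existing $k$-Minimum Values (\kmv) sketches. It reduces each to an expected $O(k^{1/4}\log k+\log\log n)$ bits and retains error $O(1/\sqrt{k})$.

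We also determine the limit, up to logarithmic factors, for queries that combine several streams and for box queries in a data cube of any fixed dimension $d$. The cost per cell is $\eps^{-2d/(d+3)}$ for $d\le3$ and $\eps^{-2+2/(d-1)}$ for $d\ge3$. So one sketch per cell is polynomially larger than necessary in every fixed dimension.
\end{abstract}

\section{Introduction}

A reporting system that counts distinct users cannot add hourly counts to get a daily count, because users return. The usual remedy is to keep a mergeable sketch for each hour, or for each cell of a data cube, and to merge the relevant sketches at query time. Each sketch is small, but they accumulate, and most of them describe data that will never change.

Motivated by this storage cost, Dickens, Bax, and Saydakov \cite{dbs} studied compression of the \kmv{} sketch \cite{bjkst,theta}, which keeps the $k$ least hash keys of a set. They estimated its entropy to be $k\log_2(es/n)$ bits for $n$ items and $s$ possible keys, and they gave a practical encoding within about five percent of that value. Little more can be gained by lossless compression of a single sketch. Nor can a different sketch remove the factor $k$: the error is $\eps\approx1/\sqrt{k}$, and every mergeable sketch with that error needs $\Omega(\eps^{-2})$ bits \cite{woodruff}.

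However, the system pays for the whole collection, and its reports ask about structured unions such as time windows. We study the least number of bits from which all of those reports can be recovered. We call such an encoding an \emph{archive}.

\textbf{Related Work.}
The space needed by one sketch is known up to a constant factor \cite{knw}, and work on compressed sketches improves the constant \cite{lang,pw}. Sliding window algorithms answer queries that end at the present. They must also absorb future updates, and they too need $\Omega(\eps^{-2})$ bits \cite{bglwz}. Gan, Bailis, and Charikar \cite{gbc} optimize a collection of summaries jointly for interval and cube queries. They treat frequencies and ranks, which add across periods.

Our queries are known in computational geometry as colored range counting. Rahul \cite{rahul} gives approximate structures of near-linear size in low dimensions. El-Zein, Munro, and Nekrich \cite{emn} show that a constant number of bits per point suffices on a line when $\eps$ is fixed. Those bounds are in terms of the number of points, which here may be $n$ per period, and they do not determine the dependence on $\eps$. At the other extreme, for arbitrary unions or arbitrary pairwise inner products, the factor $\eps^{-2}$ per set is unavoidable \cite{lmtu,cgkptt,ak}. We know of no earlier work that determines the exponent of $\eps$ for windows or boxes.

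We use several known ideas. Reducing distinct counting on a line to point counting in the plane goes back to Gupta, Janardan, and Smid \cite{gjs}. Planar counts with additive error have summaries of size $1/\eps$ up to logarithmic factors \cite{wy}, and storing counts of heavy dyadic boxes is standard \cite{hsst}. Sampling at rates $2^{-j}$ is from \cite{gt,bjkst}. Our lower bounds use the majority construction of Jayram, Kumar, and Sivakumar \cite{jks}. They place sets on opposing antichains, as Kaplan, Rubin, Sharir, and Verbin \cite{krsv} do to reduce matrix multiplication to exact colored counting.

\textbf{Contributions.}
We give matching upper and lower bounds for three kinds of archives, summarized in Table~\ref{tab}. For windows, the bounds match up to a constant factor and do not depend on the number of periods. The proof uses a potential function to control inputs whose set sizes vary widely. For groups of streams and for cubes, the optimal exponent comes from combining stored counts with a sample that all queries share. A single construction gives the exponent in all of the lower bounds.

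\begin{table}[hb]
\caption{Optimal bits per cell. Logarithmic factors are omitted except for windows. The last column sets $k=\eps^{-2}$ and shows only the power of $k$ and $q$.}
\label{tab}
\centering
\begin{tabular}{@{}lll@{}}\toprule
Queries & Bits per cell & In terms of $k$\\\midrule
Windows & $\Theta(\eps^{-1/2}+\log\log n)$ & $k^{1/4}$\\
Windows, $q$ groups per stream & $q^{3/4}\eps^{-1/2}$ & $q^{3/4}k^{1/4}$\\
Boxes, $d=2$ & $\eps^{-4/5}$ & $k^{2/5}$\\
Boxes, $d\ge3$ & $\eps^{-2+2/(d-1)}$ & $k^{1-1/(d-1)}$\\\midrule
One sketch per cell & $\eps^{-2}$ & $k$\\\bottomrule
\end{tabular}
\end{table}

\textbf{Paper Outline.}
\textbf{Section~\ref{sec:notation}} defines archives.
\textbf{Section~\ref{sec:algorithm}} presents the compression algorithm for windows.
\textbf{Section~\ref{sec:windows}} bounds its size and applies it to \kmv{} sketches.
\textbf{Section~\ref{sec:cubes}} treats groups of streams and data cubes.
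\textbf{Section~\ref{sec:lower}} proves the lower bounds.
\textbf{Section~\ref{sec:discussion}} discusses limitations and open questions, and
\textbf{Appendix~\ref{sec:deferred}} contains three deferred proofs.

\section{Archives, Assumptions, and Notation}\label{sec:notation}

The data assign to each \emph{cell} $c$ a set $A_c$ of at most $n$ items, where $n\ge4$. A \emph{query} is a set $I$ of cells, and its \emph{count} is
\[
f(I)=\Big|\bigcup_{c\in I}A_c\Big|.
\]
We consider three families of queries.
\begin{itemize}
\item \emph{Windows.} The cells are the periods $[T]=\{1,\dots,T\}$, and the queries are the intervals.
\item \emph{Groups.} There are $w$ streams, and the cells are $[w]\times[T]$. A family of at most $qw$ subsets of $[w]$, called groups, is fixed in advance. A query is a group times a window. We take $q$ to be an integer with $1\le q\le\eps^{-2}$.
\item \emph{Boxes.} The cells are $[T]^d$, and the queries are the products of $d$ intervals.
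\end{itemize}

An \emph{$\eps$-archive} is a prefix-free encoding of the data from which a decoder returns a value in $[(1-\eps)f(I),(1+\eps)f(I)]$ for every query $I$. The decoder knows the parameters and the query family. Our lower bounds allow more. The encoder and decoder may share random bits, each query need only succeed with probability $2/3$, and size is measured in expectation.

Throughout, $\log$ is to base two, $d$ is fixed, constants may depend on $d$, and $\eps$ is at most a sufficiently small constant $\eps_0$. In upper bounds it is enough to obtain error $O(\eps)$ and then rescale $\eps$. A field with $V$ possible values is charged $\log V$ bits. Fields are combined in mixed radix, so rounding to whole bits costs $O(1)$ bits per tree node below.

There are $\binom{M+\lfloor K\rfloor}{M}$ lists of $M$ nonnegative integers with sum at most $K$. For integers $1\le x\le y$ we have $\log\binom{x+y}{x}\le x\log(2ey/x)=O(x^{3/4}y^{1/4})$. So such a list costs
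\begin{equation}\label{eq:list}
O(M^{\gamma}K^{1-\gamma})\text{ bits, for every }\gamma\in[\tfrac14,\tfrac34].
\end{equation}
This also holds when $M=0$ or $K<1$, since the cost is then zero.

The exponent $1/2$ has a simple explanation. Take $\ell$ consecutive periods and the windows that cross their midpoint. Listing the answers takes about $\ell^2$ numbers. Alternatively, each item matters only through its nearest occurrence on each side, which is a point in the plane, and planar counts can be summarized with about $1/\eps$ numbers. The cost per period is thus about $\min\{\ell,1/(\eps\ell)\}$, which peaks at $\ell=\eps^{-1/2}$. The difficulty is that a planar summary has additive error, while the counts of these windows may span many orders of magnitude.

\section{Implementing Compression}\label{sec:algorithm}

This section describes the archive for windows and bounds its error. Theorem~\ref{thm:windows}, proved later, states that its size is
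\[
O\big(T(\eps^{-1/2}+\log\log n)\big)\text{ bits}.
\]
The algorithm uses the following planar summary.

\begin{lem}\label{lem:plane}
Suppose the decoder knows $a,b,U$, and $\Delta>0$. A multiset of at most $U$ points in $[a]\times[b]$ can be encoded so that the number of points in every rectangle $[x]\times[y]$ is recovered to within $\Delta$. For every $\gamma\in[\frac14,\frac34]$, the encoding costs $O((ab)^{\gamma}(U/\Delta)^{1-\gamma})$ bits.
\end{lem}
(The proof is in Appendix~\ref{sec:deferred}.)

\textbf{Compression Algorithm Setup.}
Mark the empty periods with $T$ bits and delete them. Pad with singleton sets until the number of periods is a power of two, and build the complete binary tree on the periods. We identify a node $v$ with its interval of periods. For $i\in v$, let
\[
S_v(i)=f([i,\max v])
\]
be the suffix count. When $v$ has left child $L$ and right child $R$, write
\[
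X_i=\bigcup_{t\in L,\ t\ge i}A_t,\qquad Y_j=\bigcup_{t\in R,\ t\le j}A_t,\qquad Y=Y_{\max R}.
\]

\textbf{Step A: Suffixes and Prefixes.}
At a leaf $t$, store $\ln|A_t|$ rounded down to a multiple of $\eps$. At a node $v$ of height $h\ge1$, we have $S_v=S_R$ on $R$. For $i\in L$,
\begin{equation}\label{eq:ratio}
S_v(i)=\rho(i)\max\{S_L(i),S_R(\min R)\},
\end{equation}
where
\[
\rho(i)=\frac{|X_i\cup Y|}{\max\{|X_i|,|Y|\}}\in[1,2].
\]
As $i$ decreases, $X_i$ grows. While $|X_i|\le|Y|$, the ratio $\rho(i)$ is nondecreasing. After that it equals $1+|Y\setminus X_i|/|X_i|$ and is nonincreasing. Round $\ln\rho(i)$ down to a multiple of $\eps/(h+1)^2$. Store the break point, and store each of the two monotone pieces by its least value and successive differences.

The decoder applies \eqref{eq:ratio} from the leaves upward to get estimates $\hat S_v$. Taking a maximum does not increase the error in the logarithm, so
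\begin{equation}\label{eq:suffix}
|\ln\hat S_v(i)-\ln S_v(i)|\le\eps\sum_{h\ge0}(h+1)^{-2}<2\eps.
\end{equation}
Prefix counts are stored symmetrically.

\textbf{Step B: Overlaps.}
Fix an internal node $v$. The \emph{level} of $i\in L$ is
\[
\lambda(i)=\Big\lfloor\log\max_{i'\in L,\ i'\ge i}\hat S_L(i')\Big\rfloor .
\]
The decoder knows the levels, and they are monotone in $i$. By \eqref{eq:suffix} and the monotonicity of $S_L$, the maximum is within a factor $e^{2\eps}$ of $|X_i|$. In particular,
\begin{equation}\label{eq:level}
2^{\lambda(i)-1}\le|X_i|\le2^{\lambda(i)+2}.
\end{equation}
Define $\lambda(j)$ for $j\in R$ symmetrically. Let $a_x$ be the number of periods of level $x$ in $L$, and $b_y$ the number of level $y$ in $R$.

Each item that occurs in both children gives a point: its last period in $L$ and its first period in $R$. Then $|X_i\cap Y_j|$ is the number of points in $[i,\max L]\times[\min R,j]$. The levels cut $L\times R$ into blocks. Block $(x,y)$ has size $a_x\times b_y$, and by \eqref{eq:level} it holds at most $2^{\min(x,y)+2}$ points. Store each block with $a_xb_y>0$ using Lemma~\ref{lem:plane}, with coordinates increasing away from the midpoint of $v$ and with
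\begin{equation}\label{eq:budget}
U=2^{\min(x,y)+2},\qquad\Delta=\eps\,2^{(x+y)/2}.
\end{equation}

\textbf{Answering a Query.}
A single period is answered by its leaf. For $i<j$, let $v$ be the lowest node that contains both. Then
\[
f([i,j])=|X_i|+|Y_j|-|X_i\cap Y_j|.
\]
Step A gives each of the first two terms to within $3\eps f([i,j])$. The rectangle for the third term meets only blocks with $x\le\lambda(i)$ and $y\le\lambda(j)$, and it meets each in a rectangle of the form covered by Lemma~\ref{lem:plane}. By \eqref{eq:budget} and \eqref{eq:level}, the error in that term is at most
\[
\frac{\eps\,2^{(\lambda(i)+\lambda(j))/2}}{(1-2^{-1/2})^2}\le24\eps f([i,j]).
\]
So every window has relative error at most $30\eps$.

\section{Time Windows -- Size Estimate}\label{sec:windows}

\subsection{Warm-up}
Suppose first that each node has only $O(1)$ levels. A node of length $\ell$ then costs $O(\ell^{2\gamma}\eps^{\gamma-1})$ bits in Step B, and there are $T/\ell$ such nodes. Take $\gamma=3/4$ for $\ell\le\eps^{-1/2}$ and $\gamma=1/4$ otherwise. The sum over $\ell$ consists of two geometric series and is $O(T\eps^{-1/2})$.

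In general a node can have about $\log n$ levels. The key fact is that low levels do not survive a merge. Suffixes of $L$ whose counts are below $f(R)$ all have comparable counts once $R$ is appended.

\subsection{Arbitrary Set Sizes}

\begin{thm}\label{thm:windows}
There is an $\eps$-archive for windows with $O(\eps^{-1/2}+\log\log n)$ bits per period.
\end{thm}

\begin{proof}
\textbf{Step A.} A leaf costs $O(\log\log n+\log(1/\eps))$ bits. By \eqref{eq:list} with $\gamma=1/2$, a node of height $h\ge1$ costs $O(h\,2^{h/2}\eps^{-1/2})$ bits. There are $T2^{-h}$ such nodes, so the internal nodes cost $O(T\eps^{-1/2})$ in total.

\textbf{Step B, small nodes.} In \eqref{eq:budget}, $U/\Delta=4\cdot2^{-|x-y|/2}/\eps$. So for every $\gamma\in[\frac14,\frac34]$, block $(x,y)$ costs
\begin{equation}\label{eq:block}
O\big(2^{-|x-y|/8}(a_xb_y)^{\gamma}\eps^{\gamma-1}\big).
\end{equation}
Let $B$ be the least power of two with $B\ge\eps^{-1/2}$. Call a node \emph{small} if its length is at most $B$, and \emph{large} otherwise. For a small node of length $\ell$, take $\gamma=3/4$ and use $(a_xb_y)^{3/4}\le a_x^{3/2}+b_y^{3/2}$. Since $\sum a_x+\sum b_y=\ell$, the node costs $O(\ell^{3/2}\eps^{-1/4})$. All small nodes together cost $O(TB^{1/2}\eps^{-1/4})=O(T\eps^{-1/2})$.

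\textbf{Step B, large nodes.} Let
\[
\psi(a)=\eps^{-1/2}\min\{a,\sqrt{aB}\}.
\]
This function is increasing and concave with $\psi(0)=0$, so it is subadditive. Summing a geometric series gives
\begin{equation}\label{eq:large}
\sum_{v\text{ large}}\psi(|v|)=O(T\eps^{-1/2}).
\end{equation}
By \eqref{eq:block} with $\gamma=1/2$ and $\gamma=1/4$, block $(x,y)$ costs
\[
O\big(2^{-|x-y|/8}(\psi(a_x)+\psi(b_y))\big).
\]

Fix a large node $v$ and let $z=\log\min\{f(L),f(R)\}$. By \eqref{eq:level}, every block has $\min(x,y)\le z+1$. So for each integer $r\ge0$, only $O(r+1)$ blocks have $|x-y|=r$ and $\max(x,y)>z-2$. Together those blocks cost $O(\psi(|v|))$, which \eqref{eq:large} covers. The other blocks cost
\[
O\Big(\sum_{x\le z-2}\psi(a_x)+\sum_{y\le z-2}\psi(b_y)\Big).
\]
We bound the total of the first sum over all large nodes. The second sum is symmetric.

\textbf{The potential.} For a node $u$, call an interval in $u$ \emph{$u$-flat} if $S_u$ varies on it by a factor of at most two. For an interval $J\subseteq u$, let $\Phi_u(J)$ be the minimum of $\sum_P\psi(|P|)$ over partitions of $J$ into $u$-flat intervals $P$. Write $\Phi(u)=\Phi_u(u)$.

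Let $J_v=\{i\in L:S_L(i)\le f(R)\}$, which is a suffix of $L$. By \eqref{eq:level}, it contains every period of $L$ with level at most $z-2$. An $L$-flat interval meets at most three levels, because $2e^{4\eps}<4$. So subadditivity gives
\begin{equation}\label{eq:charge}
\sum_{x\le z-2}\psi(a_x)\le3\Phi_L(J_v).
\end{equation}

Cutting an optimal partition of $L$ at the left end of $J_v$ splits at most one interval. Therefore
\begin{equation}\label{eq:split}
\Phi_L(J_v)+\Phi_L(L\setminus J_v)\le\Phi(L)+\psi(|v|).
\end{equation}
Next we build a partition of $v$. Every $R$-flat interval is $v$-flat, since $S_v=S_R$ on $R$. The whole of $J_v$ is $v$-flat, since $f(R)\le S_v\le2f(R)$ there. Every $L$-flat interval is also $v$-flat, since for $i\le i'$ in $L$,
\[
\frac{|X_i\cup Y|}{|X_{i'}\cup Y|}\le1+\frac{|X_i\setminus X_{i'}|}{|X_{i'}|}=\frac{|X_i|}{|X_{i'}|}.
\]
Hence
\begin{equation}\label{eq:merge}
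\Phi(v)\le\Phi_L(L\setminus J_v)+\psi(|v|)+\Phi(R).
\end{equation}
Adding \eqref{eq:split} and \eqref{eq:merge},
\[
\Phi_L(J_v)\le\Phi(L)+\Phi(R)-\Phi(v)+2\psi(|v|).
\]
Sum this over the large nodes. The potentials telescope to at most $\sum_{|u|=B}\Phi(u)$. Partitioning into single periods bounds that sum by $T\psi(1)=T\eps^{-1/2}$. With \eqref{eq:large} and \eqref{eq:charge}, the large nodes cost $O(T\eps^{-1/2})$.
\end{proof}

\subsection{Starting from Sketches}

A system may have discarded the raw data and kept only the sketches. We make the usual assumption that hash keys are independent and uniform on $[0,1]$, with one hash function for all periods.

\begin{thm}\label{thm:kmv}
Let $k\ge4$. The \kmv{} sketches of $A_1,\dots,A_T$ can be post-processed into an encoding with an expected
\[
O(k^{1/4}\log k+\log\log n)
\]
bits per sketch. For every window and every $c\ge1$, the decoded count has relative error at most $3c/\sqrt{k}$ with probability at least $1-8/c^2-2/k$.
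\end{thm}
(The proof is in Appendix~\ref{sec:deferred}.)

So the encoding uses far less than one bit per key when $k$ is large. Its error has the same order as that of the merged sketches, and the bound does not grow with the length of the window.

\section{Groups of Streams and Data Cubes}\label{sec:cubes}

Reports often select a market segment as well as a window, or a range in several ordered attributes. Applying Theorem~\ref{thm:windows} to each group separately would cost about $q\eps^{-1/2}$ bits per cell. We can do better by letting the groups share a sample. Define
\[
\alpha_d=\begin{cases}2d/(d+3),&d\le3,\\ 2-2/(d-1),&d\ge3.\end{cases}
\]

\begin{thm}\label{thm:cubes}
\begin{enumerate}
\item[(a)] For every family of at most $qw$ groups, there is an $\eps$-archive with
\[
O\big(q^{3/4}\eps^{-1/2}\log^{O(1)}(w/\eps)\log n\big)
\]
bits per cell.
\item[(b)] For boxes in dimension $d$, there is an $\eps$-archive with
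\[
O\big(\eps^{-\alpha_d}\log^{O(1)}(1/\eps)\log n\big)
\]
bits per cell.
\end{enumerate}
\end{thm}

Neither bound depends on $T$. Part (a) also covers set operations within a window. If the family includes all nonempty subsets of some constant number of streams, inclusion--exclusion gives the size of any set expression over them to within $O(\eps)$ times the size of their union.

Both parts follow from a lemma about a single cut. Take $w$ streams with $\ell$ periods on each side of the cut, where $\ell$ is a power of two. For $0\le a,b\le\ell$, the \emph{crossing query} $(g,a,b)$ consists of the streams in group $g$, over the $a$ periods before the cut and the $b$ periods after it.

\begin{lem}\label{lem:cut}
Suppose there are at most $Q$ groups, where $Q\ge w$, and let $\Lambda=\log(2Q\ell/\eps)$. The crossing queries have an $\eps$-archive of size
\[
O\Big(\Lambda^{O(1)}\log n\cdot\min\Big\{Q\ell^2,\ \frac{\sqrt{Qw}}{\eps},\ \frac{w}{\eps^2}\Big\}\Big).
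\]
\end{lem}

\begin{proof}
For the first bound, list the rounded logarithms of all the answers, with a special symbol for zero.

For the other two, let $U$ range over the powers of two from $1$ to the first that exceeds $2\ell wn$. There are $O(\Lambda\log n)$ values. For each we build a structure with error at most $\eps U$ on all queries whose count is at most $U$. The decoder starts at the largest $U$ and halves it as long as the answer is at most $U/4$. This keeps the count at most $U$. If the decoder stops, the count is at least $U/8$ and the relative error is at most $8\eps$. If it passes $U=1$, the count is zero. Now fix $U$.

\textbf{Points.} For a group $g$, let $a_g$ be the largest $a$ for which $(g,a,0)$ has count at most $U$. Define $b_g$ symmetrically. Let $E_g$ be the set of items counted by $(g,a_g,b_g)$, so $|E_g|\le2U$. Define $a_u,b_u,E_u$ in the same way for each single stream $u$. If $u\in g$, then $a_g\le a_u$ and $b_g\le b_u$.

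Give each item in $E_g$ a point in $[2\ell]^2$. Its first coordinate is the least $a\le a_g$ for which $(g,a,0)$ counts the item, or $\ell+1$ if there is none. The second coordinate is symmetric. A query $(g,a,b)$ with count at most $U$ has $a\le a_g$ and $b\le b_g$. It counts exactly the points in
\begin{equation}\label{eq:region}
\big([1,a]\times[1,2\ell]\big)\cup\big([a+1,2\ell]\times[1,b]\big).
\end{equation}
Let $D=2(\log(2\ell)+1)^2$. The region \eqref{eq:region} is a disjoint union of at most $D$ dyadic rectangles, and each point lies in at most $D$ dyadic rectangles of $[2\ell]^2$.

\textbf{Stored counts.} Suppose that $Q<w/\eps^2$, and set $\delta=\eps\sqrt{Q/w}$, so $\eps\le\delta<1$. Call a dyadic rectangle \emph{heavy} for $g$ if it contains more than $\delta U$ of the group's points. There are at most $2D/\delta$ heavy rectangles. For each group, store $a_g$, $b_g$, and the heavy rectangles, with their counts rounded to multiples of $\eps U/(2D)$. This costs $\Lambda^{O(1)}Q/\delta$ bits. The heavy part of a query then has error at most $\eps U/2$.

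\textbf{Shared sample.} Sample each item independently with probability
\[
\pi=\min\{1,\ C\Lambda D\delta/(\eps^2U)\},
\]
where $C$ is a large constant. For each stream $u$, list the sampled items of $E_u$ with their nearest occurrence in $u$ on each side of the cut. Since $a_g\le a_u$ and $b_g\le b_u$ for $u\in g$, the lists determine the sampled points of every group.

The rectangles of a query that are not heavy hold at most $D\delta U$ points. Estimate that number by the sampled number divided by $\pi$. If $\pi=1$ this is exact. Otherwise, by Bernstein's inequality and $\delta\ge\eps$, the error exceeds $\eps U/2$ with probability at most
\[
2\exp\Big(-\frac{\pi\eps^2U}{12D\delta}\Big)=2e^{-C\Lambda/12}.
\]
So all of the at most $Q(\ell+1)^2$ queries succeed with probability more than $1/2$. By Markov's inequality, the lists have total length at most $4\pi Uw$ with probability at least $1/2$. Fix a sample with both properties and number the listed items consecutively. Each entry then takes $O(\Lambda)$ bits, and the total size is
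\[
\Lambda^{O(1)}\big(Q/\delta+w\delta/\eps^2\big)=\Lambda^{O(1)}\sqrt{Qw}/\eps.
\]

If $Q\ge w/\eps^2$, set $\delta=1$ and store only the lists. They determine the sampled items of any query with count at most $U$. The same estimates apply, and the size is $\Lambda^{O(1)}w/\eps^2$. In each case we have obtained the smaller of the last two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubes}]
\textbf{Groups.} Pad $T$ to a power of two that is at least two. Apply Lemma~\ref{lem:cut} with $Q=qw$ at the midpoint of each internal node of the binary tree on the periods. Every query is a crossing query at some node. The nodes of length $2\ell$ cost
\[
O\big(\log^{O(1)}(w\ell/\eps)\log n\cdot\min\{q\ell,\ \sqrt{q}/(\eps\ell)\}\big)
\]
bits per cell. The minimum is at most $q^{3/4}\eps^{-1/2}$, its value at $\ell=(\eps\sqrt q)^{-1/2}$, and it decays geometrically on both sides. Summing over $\ell$ proves (a).

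\textbf{Boxes.} View the cells as unit cubes in $[0,T]^d$. For each power of two $\ell\le T$, each $z\in\ell\mathbb{Z}^d\cap[0,T]^d$, and each coordinate direction, apply Lemma~\ref{lem:cut} to the cube of side $8\ell$ centered at $z$. Cells outside the grid are empty. The streams are the $w=(8\ell)^{d-1}$ lines of cells in that direction, the cut passes through $z$, and the groups are the at most $Q=w^2$ cross-sections of boxes.

A box whose longest side has length in $[\ell,2\ell)$ touches a cut at a multiple of $\ell$ in that direction. So it is a crossing query in one of these cubes. There are $O((T/\ell)^d)$ cubes, and their cost per cell is $O(\log^{O(1)}(\ell/\eps)\log n)$ times
\[
\min\Big\{\ell^d,\ \frac{\ell^{(d-3)/2}}{\eps},\ \frac{1}{\eps^2\ell}\Big\}.
\]
For $d\le3$, the first term increases and the second does not, and they meet at $\ell=\eps^{-2/(d+3)}$. For $d\ge3$, the third term decreases and the second does not, and they meet at $\ell=\eps^{-2/(d-1)}$. In both cases the common value is $\eps^{-\alpha_d}$, so the minimum never exceeds it. There are $O(\log(1/\eps))$ scales with $\ell\le\eps^{-2}$, and the third term makes the remaining scales a geometric series. This proves (b).
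\end{proof}

\section{Entropy Lower Bounds for Archives}\label{sec:lower}

It remains possible that some other encoding is much smaller than the ones above. The next theorem rules this out.

\begin{thm}\label{thm:lower}
Let $T\ge1/\eps$ and $n\ge\eps^{-3}$. Suppose a randomized encoding answers each query to relative error $\eps$ with probability at least $2/3$. Then on some input its expected number of bits per cell is:
\begin{enumerate}
\item[(a)] $\Omega(\eps^{-1/2}+\log\log n)$ for windows;
\item[(b)] $\Omega(q^{3/4}\eps^{-1/2})$ for a certain family of at most $qw$ pairs of streams, provided $w\ge2q$;
\item[(c)] $\Omega(\eps^{-4/5})$ for boxes with $d=2$, and
$\Omega(\min\{\eps^{-\alpha_d}\log n,\ \eps^{-2}\})$ for boxes with $d\ge3$.
\end{enumerate}
\end{thm}

So Theorem~\ref{thm:windows} is optimal up to a constant factor, and the exponents in Theorem~\ref{thm:cubes} are optimal. For $d\ge3$ the factor $\log n$ is needed as well, until the cost reaches $\eps^{-2}$.

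The proof hides independent signs in the counts. We use the following form of the construction in \cite{jks}.

\begin{lem}\label{lem:signs}
Let $M=2\lceil32m\ln(2m^2)\rceil$. For every $\sigma\in\{\pm1\}^{m\times m}$ there are vectors $\xi_e,\eta_e\in\{\pm1\}^m$, for $e\in[M]$, such that $\sum_e\xi_e=\sum_e\eta_e=0$ and, for all $u,v\in[m]$,
\[
\sigma_{uv}\sum_e\xi_e(u)\eta_e(v)\ge\frac{M}{4\sqrt m}.
\]
\end{lem}
(The proof is in Appendix~\ref{sec:deferred}.)

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that each of $N$ independent uniform signs can be recovered with probability $2/3$. By Fano's inequality, the encoding has entropy at least $(1-H_2(1/3))N$ given the shared random bits, where $H_2$ is binary entropy. So its expected length is $\Omega(N)$.

\textbf{The gadget.} The gadget of width $m$ and depth $p$ has left cells $(u,a)$ and right cells $(v,b)$, with $u,v\in[m]$ and \emph{depths} $a,b\in[p+1]$. For each $(a,b)\in[p]^2$, draw a uniform sign matrix $\sigma^{ab}$ and create a class of $M$ items from Lemma~\ref{lem:signs}. Put item $e$ of this class in every left cell of depth $a+1$, and also in the left cell $(u,a)$ if $\xi_e(u)=1$. Do the same on the right using $b$ and $\eta_e$.

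For $a,b\in[p]$, the \emph{probe} $(u,a,v,b)$ consists of the left cells $(u,1),\dots,(u,a)$ and the right cells $(v,1),\dots,(v,b)$. Its left cells miss an item $e$ of class $(a',b')$ exactly when $a'>a$, or $a'=a$ and $\xi_e(u)=-1$. The right cells behave in the same way. Since the vectors in each class sum to zero, the number of items that the probe misses is
\[
M\big(p-a+\tfrac12\big)\big(p-b+\tfrac12\big)+\frac14\sum_{e\in\text{class }(a,b)}\xi_e(u)\eta_e(v).
\]
The first term is known. The second has sign $\sigma^{ab}_{uv}$ and magnitude at least $M/(16\sqrt m)$. There are $p^2M$ items in all. So if
\begin{equation}\label{eq:margin}
\eps p^2\sqrt m\le1/32,
\end{equation}
then an approximate count of the probe reveals $\sigma^{ab}_{uv}$. The gadget holds $p^2m^2$ signs. Under \eqref{eq:margin}, it has $O(\eps^{-2}\log(1/\eps))\le n^{3/4}$ items.

Adding left cells of depth less than $a$ to the probe does not change its count. An item in such a cell has class $(a',b')$ with $a'<a$, so it is already in $(u,a'+1)$. The same holds on the right.

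\textbf{Windows and groups.} Take
\[
m=\min\{q,\lfloor(32\eps)^{-2}\rfloor\},\qquad p=\lfloor(32\eps\sqrt m)^{-1/2}\rfloor .
\]
Then $p\ge1$ and \eqref{eq:margin} holds. Use $m$ left streams, $m$ right streams, and $2(p+1)$ periods. Put each cell of the gadget in its stream, on its side of the midpoint, at a distance equal to its depth. Leave the other cells empty. Each probe now has the count of a pair of streams over a window.

Tile a constant fraction of $[w]\times[T]$ with independent copies, using the same pairs at all times. This needs at most $mw/2\le qw$ pairs. It stores $\Omega(pm)=\Omega(q^{3/4}\eps^{-1/2})$ signs per cell, which proves (b).

With $m=1$, the left and right streams can be joined into one, which gives $\Omega(\eps^{-1/2})$ for windows. For the other term in (a), choose the sizes $|A_t|$ independently and uniformly among the powers of four up to $n$. A single-period query identifies the size. By Fano's inequality, each period needs at least $\frac23\log\log_4n-1$ bits. The larger of the two bounds gives (a).

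\textbf{Boxes.} Let $m=\ell^{d-1}$ and $p\le\ell$. Identify $[m]$ with $[\ell]^{d-1}$, and let $|v|$ be the sum of the coordinates of $v$. Put the right cell $(v,b)$ at
\[
P(v,b)=\big(v,\ (d-1)\ell-|v|+b\big),
\]
and put the left cell $(u,a)$ at $-P(u,a)$. All coordinates of $P(v,b)$ lie in $[1,d\ell]$.

The box with corners $-P(u,a)$ and $P(v,b)$ contains $P(v',b')$ exactly when $v'\le v$ in each coordinate and $b'\le b-(|v|-|v'|)$. So it contains the right cells of the probe, and any other right cell in it has depth less than $b$. The left side is symmetric. Hence the box and the probe have the same count.

Each choice of $\ell$ below has $2d\ell+1\le1/\eps\le T$. So we can tile a constant fraction of $[T]^d$ with translated copies, which stores $\Omega(p^2\ell^{d-2})$ signs per cell. For $d=2$, take $p=\ell=\lfloor(32\eps)^{-2/5}\rfloor$. Then \eqref{eq:margin} holds and the bound is $\Omega(\eps^{-4/5})$.

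For $d\ge3$, take
\[
\ell=\lfloor(64\eps)^{-2/(d-1)}\rfloor,\qquad K=\lfloor\min\{\ell/2,\ \tfrac14\log n\}\rfloor .
\]
In each tile, stack $K$ independent gadgets with $p=1$. Gadget $r$ occupies depths $2r-1$ and $2r$, and each of its items is replaced by $2^r$ distinct copies. A cell holds at most $2^KM\le n$ items.

A box whose two corners have depth $2r-1$ counts all items of the earlier gadgets, none of the later ones, and one probe of gadget $r$. Its count is at most $2^{r+1}M$. The hidden sign moves that count by at least $2^rM/(16\sqrt m)$ from a known value. Since $\eps\sqrt m\le1/64$, an approximate count reveals the sign. This stores $\Omega(K\ell^{d-2})$ signs per cell, which proves (c).
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that the distinct counts of all time windows can be stored in $\Theta(\eps^{-1/2}+\log\log n)$ bits per period (Theorems~\ref{thm:windows} and~\ref{thm:lower}), and that nearly the same size can be reached from \kmv{} sketches alone (Theorem~\ref{thm:kmv}). For data cubes, the exponents of $1/\eps$ in dimensions $1,2,3,4,5$ are $\frac12,\frac45,1,\frac43,\frac32$. They approach the exponent $2$ of a separate sketch per cell and never reach it.

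The saving depends on fixing the query family. If a query may be the union of any two periods, then the gadget with $p=1$ and $m=\Theta(\eps^{-2})$, with its cells used as periods, forces $\Omega(\eps^{-2})$ bits per period. An archive also describes closed data. It cannot be merged with a new stream, and its guarantee for a small intersection is weaker than that of \kmv.

Our results concern size, and we have not optimized the constants or run experiments. It would be useful to know how large $k$ must be before an archive is smaller than the encoding of \cite{dbs}, and whether the optimal size allows polylogarithmic query time. The logarithmic factors in Theorem~\ref{thm:cubes} also remain open, including the dependence on $n$ when $d=2$.

\appendices
\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
For integers $r,s\ge0$, consider the dyadic rectangles of size $2^r\times2^s$ that lie wholly in $[a]\times[b]$. They are disjoint, and there are at most $ab\,2^{-r-s}$ of them. Round the number of points in each down to a multiple of
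\[
\Delta_{rs}=\frac{\Delta}{4(r+1)^2(s+1)^2}.
\]
The binary expansions of $x$ and $y$ split $[x]\times[y]$ into at most one rectangle of each size. So the error is at most $\sum_{r,s}\Delta_{rs}<\Delta$.

For each size, the stored integers sum to at most $U/\Delta_{rs}$. By \eqref{eq:list}, the total cost is at most a constant times
\[
(ab)^{\gamma}(U/\Delta)^{1-\gamma}\sum_{r,s\ge0}2^{-(r+s)/4}(r+1)^2(s+1)^2,
\]
and the series converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kmv}]
\textbf{Encoding.} For $j\ge0$, let $B_t^j$ be the set of hash keys of $A_t$ that are at most $2^{-j}$. Let $j_t$ be the least $j$ with $|B_t^j|<k$, and $j'_t$ the least $j$ with $B_t^j=\emptyset$. The sketch of $A_t$ determines $j_t$, $j'_t$, and all $B_t^j$ with $j\ge j_t$.

Store $j_t$ and $j'_t$ in a prefix code of logarithmic length. Since $j_t\le j'_t$ and $\mathbb{E}j'_t\le\log n+O(1)$, this takes an expected $O(\log\log n)$ bits. For each $j$, apply Theorem~\ref{thm:windows} with $\eps=\min\{\eps_0,k^{-1/2}\}$ to the sequence of sets $B_t^j$ with $j_t\le j<j'_t$, in time order. These sets have size less than $k$, so each costs $O(k^{1/4})$ bits.

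\textbf{Size.} Period $t$ appears in sequence $j$ exactly when $1\le|B_t^j|<k$. Let $\mu=|A_t|2^{-j}$. The probability of appearing is at most $\mu$. By Chebyshev's inequality, it is at most $4/\mu$ when $\mu\ge2k$. Only $O(\log k)$ values of $j$ have $1<\mu<2k$. So each period appears in an expected $O(\log k)$ sequences.

\textbf{Error.} Fix a window $I$ with count $f$, and let $N(\theta)$ be the number of its distinct keys that are at most $\theta$. The decoder takes $J=\max_{t\in I}j_t$. The periods of $I$ that appear in sequence $J$ form a window of that sequence, possibly empty, whose count is $N(2^{-J})$. The decoder returns $2^J$ times its estimate of that count.

If $J=0$, then $N(2^{-J})=f$. If $J\ge1$, then $f\ge k$ and $N(2^{1-J})\ge k$. Now $N(\theta)$ is binomial with mean $f\theta$, so $N(k/(2f))\ge k$ with probability at most $2/k$. Outside that event, $2^{-J}>k/(4f)$. By Chebyshev's inequality, the probability that $|2^jN(2^{-j})-f|>cf/\sqrt k$ for some $j$ with $2^{-j}>k/(4f)$ is at most
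\[
\sum_{j:\,2^{j}<4f/k}\frac{k\,2^j}{c^2f}\le\frac{8}{c^2}.
\]
Outside both events, the relative error is at most $(1+\eps)(1+c/\sqrt k)-1\le3c/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
If $m$ is even, add a row of ones to $\sigma$ so that the number of rows is odd, and discard the extra coordinate at the end. Draw a uniform sign $\xi(u)$ for each row, and set
\[
\eta(v)=\operatorname{sign}\sum_u\sigma_{uv}\xi(u).
\]
The expectation of $\sigma_{uv}\xi(u)\eta(v)$ is the probability that the other terms of this sum cancel. It is at least $1/(2\sqrt m)$, because $\binom{2r}{r}4^{-r}\ge1/(2\sqrt r)$ for $r\ge1$.

Take $M/2$ independent pairs $(\xi,\eta)$. By Hoeffding's inequality, the average of $\sigma_{uv}\xi(u)\eta(v)$ falls below $1/(4\sqrt m)$ with probability at most $e^{-M/(64m)}\le1/(2m^2)$. So some choice works for all $m^2$ pairs $(u,v)$. Adding the $M/2$ pairs $(-\xi,-\eta)$ preserves these averages and makes the vectors sum to zero.
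\end{proof}

\end{document}
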